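# Asymptotically Optimal Adaptive Designs for Models with Several Linear Predictors on the $k$-dimensional Ball

Claude

*Autonomous unpublished manuscript*

**with the sharp price of relying on locally $D$-optimal designs**

> *Abstract:* The locally $D$-optimal designs of Radloff and Schwabe on the ball depend on the unknown slopes. We determine what adaptive designs can achieve when the slopes have to be learned during the experiment. We treat regular generalized linear models with $r$ linear predictors, for example the multinomial logit model. The dimension $k$ tends to infinity and the number of runs is asymptotically $\tau k^2$, while $r$, the intercepts and the regular Gram matrix of the slope vectors stay fixed. In this regime the problem reduces to a deterministic control problem for $r\times r$ matrices. For uniformly oriented slopes no procedure does better than this control problem in error matrix, $D$-criterion or accumulated cost, and multi-stage designs approach each of its solutions. This gives exact minimax limits. Moreover, locally $D$-optimal designs at a shrinkage estimate, updated in sufficiently many stages, match the precision of every procedure if they are given $r$ times as many runs. Poisson models show that the factor $r$ cannot be reduced, even for the $D$-criterion.

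## 1. Introduction

Radloff and Schwabe (2018a, 2018b) found locally $D$-optimal designs on the unit ball $\mathbb B_k$ for Poisson, logit, probit and related models with one linear predictor and intensity function $\lambda$. Exact versions are studied in Radloff and Schwabe (2023). After a rotation the predictor is $\beta_0+\beta_1x_1$, and the optimal design consists of two orbits $\{x_1=\text{const}\}$ on the sphere, one of which may be a pole. If $\xi_1$ is the marginal design of $x_1$, each of the other $k-1$ slopes receives the information

$$\frac1{k-1}\int(1-x_1^2)\,\lambda(\beta_0+\beta_1x_1)\,\xi_1(\mathrm dx_1).\tag{1.1}$$

The rotation depends on the slope vector, and by (1.1) the squared error for this vector after $N$ runs is of order $k^2/N$. So an experiment with $N$ of order $k^2$ ends before the position of the orbits is known. We ask how such an experiment should be conducted, and whether locally optimal designs are still a good guide.

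For fixed dimension and $N\to\infty$, adaptive designs attain the local optimum (Chaudhuri and Mykland 1993; Freise, Gaffke and Schwabe 2021). The two-stage bounds of Chaudhuri et al. (2015) likewise need a pilot sample which locates the parameter. Lewi, Butera and Paninski (2009) developed a greedy Bayesian design for generalized linear models on the ball. The closest work is Rajaraman et al. (2024). For one predictor and normal errors they bound the best learning curve on the ball by two different differential equations, up to constant and logarithmic factors. Control problems for order parameters have been used to tune given learning algorithms (Saad and Rattray 1997), without a bound for all procedures.

We allow $r$ linear predictors, as needed for categorical or multivariate responses (see Bu, Majumdar and Yang 2020 for local optimality). Then the predictors compete for the runs, and what is learned now determines which designs are available later. All our theorems concern the limit $k\to\infty$, $N/k^2\to\tau\in(0,\infty)$, with fixed $r$, fixed intercepts and a fixed regular Gram matrix of the slopes, under conditions (E1) and (E2) below.

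Theorem 1 shows that, for uniformly oriented slopes, every adaptive procedure is bounded by a solution of a marginal control problem. Theorem 2 shows that every such solution can be approached. Theorem 3 identifies $r$ as the worst-case factor in sample size which is lost by plugging a shrinkage estimate into the locally $D$-optimal design.

## 2. Model Description, Adaptive Designs, and Invariance

At a design point $x\in\mathbb B_k$ the vector of linear predictors is

$$\eta=\alpha+\Gamma^\top x\in\mathbb R^r,\qquad\alpha\in\mathbb R^r,\quad\Gamma\in\mathbb R^{k\times r},\quad k>r.$$

We impose two conditions.

- **(E1)** The response $Y\in\mathbb R^r$ has log-density $\ell(y,\eta)=\theta(\eta)^\top y-\psi(\theta(\eta))$ with respect to a measure which is not concentrated on a hyperplane.
- **(E2)** The function $\theta$ maps $\mathbb R^r$ into the interior of the natural parameter space. It is injective and twice continuously differentiable with regular Jacobian $\theta'$.

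They hold for the multinomial logit model, for independent logit, probit or Poisson components, and for normal observations with one predictor for the mean and one for the log-variance.

The mean $\mu(\eta)$ has a continuous inverse on its open range. The intensity matrix $\Lambda=\theta'^\top\mu'=\theta'^\top\operatorname{Cov}(Y)\,\theta'$ is positive definite and continuously differentiable. With $f(x)=(1,x^\top)^\top$ the elemental information matrix is $M(x)=\Lambda(\eta)\otimes f(x)f(x)^\top$.

A *procedure* chooses each of the points $x_1,\dots,x_N$ as a measurable function of the earlier responses and of an independent randomization. Given the past, $Y_i$ follows the model with predictor $\eta_i=\alpha+\Gamma^\top x_i$. At the end the procedure reports an estimate $\hat\Gamma$. We judge it by

$$Q_N=(\hat\Gamma-\Gamma)^\top(\hat\Gamma-\Gamma),\qquad D_N=\frac1{k^{r}}\det\Big(\sum_{i=1}^NM(x_i)\Big)^{\frac1{k+1}},\qquad\bar c_N=\frac1{k^2}\sum_{i=1}^Nc(\eta_i).$$

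These are the error matrix, the $D$-criterion of the realized design at the true parameter, and the accumulated cost. Here $c:\mathbb R^r\to\mathbb R$ is any locally Lipschitz function, for example the probability of an adverse response.

Rotations of the ball leave $\alpha$ and $B=\Gamma^\top\Gamma$ unchanged. We fix $\alpha$ and a positive definite $B$ and put $\mathcal O_k=\{\Gamma:\Gamma^\top\Gamma=B\}$. Unless stated otherwise, limits refer to $k\to\infty$ and $N/k^2\to\tau\in(0,\infty)$.

**Notation.** We write $\preceq$ for the Loewner order, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $I$ for the $r\times r$ identity matrix. A *marginal design* is a probability measure $\nu$ on $\{(s,w)\in\mathbb R^r\times[0,1]:\|s\|^2+w\le1\}$. For $V\succeq0$ let

$$G(V,\nu)=\int w\,\Lambda(\alpha+V^{1/2}s)\,\mathrm d\nu,\qquad c(V,\nu)=\int c(\alpha+V^{1/2}s)\,\mathrm d\nu .$$

If $E\in\mathbb R^{k\times r}$ has orthonormal columns, then $\nu$ induces the design $x=Es+\sqrt w\,\omega$, where $\omega$ is uniform on the unit sphere orthogonal to $E$. The first lemma carries the reduction of Radloff and Schwabe over to $r$ predictors.

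**Lemma 1.** *Let $\Gamma=EV^{1/2}$. There is a locally $D$-optimal design which is induced by a marginal design $\nu^*$ whose number of atoms is bounded in terms of $r$. For every marginal design $\nu$,*

$$G(V,\nu)\preceq r\,\frac{k+1}{k-r}\,G(V,\nu^*).\tag{2.1}$$

*Proof.* The log-determinant is concave and invariant under the orthogonal maps which fix $E$. So some optimal design is invariant, and hence induced by a marginal design $\nu^*$. In suitable coordinates its information matrix is block diagonal. One block is $\int\Lambda\otimes f(s)f(s)^\top\mathrm d\nu^*$, and $k-r$ blocks equal $G(V,\nu^*)/(k-r)$. Carathéodory's theorem bounds the number of atoms.

By the equivalence theorem (Fedorov 1972, Chapter 5) the optimal information matrix $M^*$ satisfies $\operatorname{tr}(M^{*-1}M(x))\le r(k+1)$ for all $x$. We omit the non-negative contribution of the first block and integrate with respect to $\nu$. This gives $(k-r)\operatorname{tr}\big(G(V,\nu^*)^{-1}G(V,\nu)\big)\le r(k+1)$, which implies (2.1). ∎

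Information which piles up in a few directions hardly affects the $D$-criterion.

**Lemma 2.** *For $\delta>0$ there is $\varepsilon>0$ with the following property for large $k$. For all $\Gamma\in\mathcal O_k$, all design points and every orthogonal projection $\Pi$ in $\mathbb R^k$ of rank at least $(1-\varepsilon)k$,*

$$D_N\le\det T+\delta,\qquad\text{where}\quad T=k^{-2}\sum_i\|\Pi x_i\|^2\Lambda(\eta_i).$$

*Proof.* Put $p=\lceil(1-\varepsilon)k\rceil$ and $q=k+1-p$. Take an orthonormal basis $(e_j)$ of $\mathbb R^{k+1}$ whose first $p$ vectors lie in $\{0\}\times\operatorname{range}\Pi$. By Fischer's inequality, $\det\sum_iM(x_i)$ is at most the product of the determinants of the blocks $\sum_i(e_j^\top f(x_i))^2\Lambda(\eta_i)$.

The first $p$ blocks sum to at most $k^2T$, and the others to at most $Kk^2I$ for a constant $K$. Concavity of $\log\det$ yields

$$D_N\le\det(kT/p)^{p/(k+1)}\,(Kk/q)^{rq/(k+1)}.$$

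As $k\to\infty$ and then $\varepsilon\to0$, the right-hand side tends to $\det T$, uniformly for bounded $T$. ∎

## 3. The marginal control problem

The state of the experiment will be a matrix $J\succeq0$ of accumulated information. Put

$$R(J)=(B^{-1}+J)^{-1},\qquad V(J)=B-R(J).$$

These will be the Gram matrices of the unknown and of the known part of $\Gamma$. Note that $V(J)$ increases with $J$. Let

$$F(V)=\{(G(V,\nu),c(V,\nu)):\nu\text{ a marginal design}\}.$$

This set is convex, compact and continuous in $V$ for the Hausdorff distance. Each of its points comes from a marginal design with at most $r(r+1)/2+2$ atoms. A vector $z$ has the form $V^{1/2}s$ with $\|s\|^2\le1-w$ if and only if $zz^\top\preceq(1-w)V$. Therefore

$$F(V)=\operatorname{conv}\big\{(w\Lambda(\alpha+z),c(\alpha+z)):0\le w\le1,\ zz^\top\preceq(1-w)V\big\},\tag{3.1}$$

and $F(V)$ increases with $V$.

A *trajectory* is a Lipschitz curve $(J(t),C(t))$, $t\ge0$, with

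$$(J,C)(0)=(0,0),\qquad(J,C)'(t)\in F\big(V(J(t))\big)\quad\text{for almost all }t.\tag{3.2}$$

The *attainable set* $\mathcal A(\tau)$ consists of the values of all trajectories at time $\tau$. It does not depend on $k$. By monotonicity and convexity every trajectory satisfies

$$\frac{(J,C)(t)-(J,C)(t_0)}{t-t_0}\in F\big(V(J(t))\big)\qquad\text{for }t_0<t.\tag{3.3}$$

An *$\varepsilon$-trajectory* is defined by (3.2) with $V(J(t))+\varepsilon I$ in place of $V(J(t))$.

**Lemma 3.** *The set $\mathcal A(\tau)$ is compact. For $\delta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-trajectory is within distance $\delta$ of $\mathcal A(\tau)$ at time $\tau$.*

*Proof.* This is the usual closure argument for differential inclusions (Aubin and Cellina 1984). Let $(J_n,C_n)$ be $\varepsilon_n$-trajectories with $\varepsilon_n\to0$. They are uniformly Lipschitz, so a subsequence converges locally uniformly to a curve $(J,C)$.

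Fix $t$ and $\varepsilon>0$. For large $n$ the derivative of $(J_n,C_n)$ lies in the closed convex set $F(V(J(t))+\varepsilon I)$ on a fixed neighbourhood of $t$. The difference quotients of $(J,C)$ near $t$ then lie in this set too. Letting $\varepsilon\to0$ gives (3.2) wherever $(J,C)$ is differentiable. Both assertions follow. ∎

**Theorem 1.** *Assume (E1) and (E2), let $\Gamma$ be uniformly distributed on $\mathcal O_k$, and let $\delta>0$. Consider any sequence of procedures with $N/k^2\to\tau$. They may use $\alpha$ and $B$. With probability tending to one there is a pair $(J,C)\in\mathcal A(\tau)$, which may depend on the outcome, such that*

$$Q_N\succeq R(J)-\delta I,\qquad D_N\le\det J+\delta,\qquad|\bar c_N-C|\le\delta.\tag{3.4}$$

The proof applies the integration by parts behind the van Trees inequality (Gill and Levit 1995) to each posterior distribution, after removing the few directions visited by the posterior mean. Weak side information is a familiar device for making posteriors concentrate (Montanari 2008). Here it is hidden from the experimenter.

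*Proof.* Fix a small $\varepsilon>0$. The letter $K$ denotes constants which do not depend on $\varepsilon$, $k$ or the procedure. Constants in $O(\cdot)$ may depend on $\varepsilon$ and on an exponent $p\ge2$. We use Burkholder's (1988) inequality: for a martingale in a Hilbert space, the $L^p$-norms of the final value and of the square function differ by a factor of at most $p-1$.

*Step 1: A normal prior and an observer.* Let $\varphi:\mathbb R^r\to\mathbb R^r$ be smooth, compactly supported and equal to the identity near $\{\alpha+z:zz^\top\preceq B+I\}$. Replace $\theta$ and $c$ by $\theta\circ\varphi$ and $c\circ\varphi$. This changes neither the experiment for $\Gamma\in\mathcal O_k$ nor $F(V)$ for $V\preceq B+I$. Now $\Lambda$ and $c$ are bounded and Lipschitz, the first two derivatives of $\theta$ are bounded, and each moment of $Y$ is bounded in $\eta$. Injectivity and regularity of the modified $\theta$ will not be needed.

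Until Step 5 let the rows of $\Gamma$ be independent $N(0,B/k)$. An observer sees everything the experimenter sees, and also

$$W=\Gamma+(\varepsilon k)^{-1/2}\,\Xi,$$

where $\Xi$ is an independent standard normal matrix. Let $\mathcal G_t$ be the observer's $\sigma$-field after $t$ runs, including the randomization, and let $m_t=\mathbb E[\Gamma\mid\mathcal G_t]$.

Suppose that the experimenter chooses $x\in\mathbb B_k$ after $t$ runs. Then $x$ is independent of $\Xi$, and $(\Gamma-m_t)^\top x=X-\mathbb E[X\mid\mathcal G_t]$ with $X=(\Gamma-W)^\top x$. Hence

$$(\Gamma-m_t)^\top x=O(k^{-1/2})\quad\text{in }L^p.\tag{3.5}$$

*Step 2: The posterior mean visits few directions.* Put $a_0=m_0$. Let $a_t=a_{t-1}$ if $\|m_t-a_{t-1}\|\le\varepsilon$, and $a_t=m_t$ otherwise. Let $n$ be the number of changes up to time $N$. The martingale $m_t$, sampled at the times of change and at $N$, has square function at least $\varepsilon\sqrt n$. Since $\|\Gamma\|$ is bounded in $L^p$, so is $\sqrt n$.

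Let $\Pi_t$ be the projection onto the orthogonal complement of all columns of $a_0,\dots,a_t$. Its rank $k_t$ is at least $k-r(n+1)$. Let $P_i$ be the projection onto the column space of $a_{i-1}$, and put

$$z_i=a_{i-1}^\top x_i,\qquad w_i=1-\|P_ix_i\|^2,\qquad d_i=(\Gamma-m_{i-1})^\top x_i .$$

For $i\le t$ we have

$$\|\Pi_tx_i\|^2\le w_i,\qquad z_iz_i^\top\preceq(1-w_i)\,a_{i-1}^\top a_{i-1},\qquad\|\eta_i-\alpha-z_i\|\le\varepsilon+\|d_i\|.\tag{3.6}$$

Define the $\mathcal G_t$-measurable quantities

$$J_t=k^{-2}\sum_{i\le t}w_i\Lambda(\alpha+z_i),\qquad C_t=k^{-2}\sum_{i\le t}c(\alpha+z_i).$$

Put $H_i=-\nabla^2_\eta\ell(Y_i,\eta_i)$. Given $\Gamma$, the sums $X_t=\sum_{i\le t}(H_i-\Lambda(\eta_i))\otimes x_ix_i^\top$ form a martingale whose increments are bounded in $L^p$. Let $\hat E$ consist of $r$ orthonormal columns, chosen from the experimenter's data, whose span contains the columns of $\hat\Gamma$. We collect all error terms in

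$$Z=k^{-2}\sum_{i\le N}\|d_i\|+k^{-3/2}\max_{t\le N}\|X_t\|+\|\Gamma^\top\Gamma-B\|+\|\hat E^\top(\Gamma-m_N)\|.$$

By (3.5) and the inequalities of Burkholder and Doob, $Z=O(k^{-1/2})$ in $L^p$ for every $p$. By the inequalities of Doob and Markov, the event

$$\Omega=\Big\{Z\le\varepsilon,\ \ \max_{t\le N}\mathbb E[Z\mid\mathcal G_t]\le\varepsilon,\ \ r(n+1)\le\varepsilon k\Big\}$$

therefore has probability $1-O(k^{-p})$ for every $p$.

From (3.6) we obtain, for all outcomes,

$$k^{-2}\sum_{i\le t}\|\Pi_tx_i\|^2\Lambda(\eta_i)\preceq J_t+K(\varepsilon+Z)I.\tag{3.7}$$

Each entry of $\sum_{i\le t}\|\Pi_tx_i\|^2(H_i-\Lambda(\eta_i))$ is the inner product of $\Pi_t$ with a block of $X_t$, so its modulus is at most $\sqrt k\,\|X_t\|$. Thus (3.7) also holds with $H_i$ in place of $\Lambda(\eta_i)$.

*Step 3: An information inequality along the path.* The posterior density $\pi_t$ of $\Gamma$ given $\mathcal G_t$ is proportional to

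$$\exp\Big(-\frac k2\operatorname{tr}(\Gamma B^{-1}\Gamma^\top)-\frac{\varepsilon k}2\|W-\Gamma\|^2+\sum_{i\le t}\ell(Y_i,\alpha+\Gamma^\top x_i)\Big).$$

For fixed data the last sum and its first two derivatives are bounded, so we may integrate by parts. With $S=-\Pi_t\nabla_\Gamma\log\pi_t\in\mathbb R^{k\times r}$ this gives

$$\mathbb E[(\Gamma-m_t)^\top S\mid\mathcal G_t]=k_tI,$$

$$\mathbb E[S^\top S\mid\mathcal G_t]=k_tk\,(B^{-1}+\varepsilon I)+\mathbb E\Big[\sum_{i\le t}\|\Pi_tx_i\|^2H_i\Bigm|\mathcal G_t\Big].$$

On $\Omega$ the second matrix is at most $k^2(B^{-1}+J_t+K\varepsilon I)$, and $k_t\ge(1-\varepsilon)k$. The matrix Cauchy–Schwarz inequality yields

$$\mathbb E[(\Gamma-m_t)^\top(\Gamma-m_t)\mid\mathcal G_t]\succeq(1-\varepsilon)^2(B^{-1}+J_t+K\varepsilon I)^{-1}\succeq R(J_t)-K\varepsilon I.$$

The left-hand side equals $\mathbb E[\Gamma^\top\Gamma\mid\mathcal G_t]-m_t^\top m_t$, and its first term is within $\varepsilon$ of $B$ on $\Omega$. As $\|a_t-m_t\|\le\varepsilon$, we conclude that on $\Omega$, for all $t\le N$,

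$$m_t^\top m_t\preceq V(J_t)+K\varepsilon I,\qquad a_t^\top a_t\preceq V(J_t)+K\varepsilon I.\tag{3.8}$$

*Step 4: The three bounds.* We argue on $\Omega$. By (3.1), (3.6) and (3.8), the polygon which passes through $(J_t,C_t)$ at time $t/k^2$ is a $K\varepsilon$-trajectory. After time $N/k^2$ we continue it with $(s,w)=(0,0)$. By Lemma 3, $(J_N,C_N)$ is arbitrarily close to $\mathcal A(\tau)$ if $\varepsilon$ is small and $k$ is large.

Projecting $\hat\Gamma-\Gamma$ onto the orthogonal complement of $\hat E$ gives

$$Q_N\succeq\Gamma^\top\Gamma-\Gamma^\top\hat E\hat E^\top\Gamma\succeq B-m_N^\top m_N-K\varepsilon I\succeq R(J_N)-K\varepsilon I.$$

By (3.6) we also have $|\bar c_N-C_N|\le K\varepsilon$.

Now put $\Gamma^\circ=\Gamma(\Gamma^\top\Gamma)^{-1/2}B^{1/2}\in\mathcal O_k$. Then

$$\|\Gamma^\circ-\Gamma\|\le K\|\Gamma^\top\Gamma-B\|.\tag{3.9}$$

So the last two bounds and (3.7) remain true on $\Omega$ when errors and predictors are evaluated at $\Gamma^\circ$. Lemma 2 turns (3.7) into the bound for $D_N$.

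Let $\mathcal E$ be the event that (3.4), evaluated at $\Gamma^\circ$, fails for all $(J,C)\in\mathcal A(\tau)$. For small $\varepsilon$ and large $k$ we have shown that $\mathcal E\cap\Omega=\emptyset$. Hence $\mathbb P(\mathcal E)=O(k^{-p})$ for every $p$.

*Step 5: Return to $\mathcal O_k$.* The matrix $\Gamma^\circ$ is uniform on $\mathcal O_k$ and independent of $\Gamma^\top\Gamma$. The event $\mathcal E$ depends only on $\Gamma^\circ$ and the experimenter's data. Let $g(B')$ be its probability when the data are generated with $\Gamma=\Gamma^\circ B^{-1/2}B'^{1/2}$. We know that $\mathbb E\,g(\Gamma^\top\Gamma)=O(k^{-p})$ and have to show that $g(B)\to0$.

By (3.9) and the chain rule, the Kullback–Leibler divergence between the experiments for $B'$ and $B$ is at most $KN\|B'-B\|^2$. By Pinsker's inequality, $|g(B')-g(B)|\le K/k$ on the set $\|B'-B\|\le k^{-2}$.

The Wishart density of $\Gamma^\top\Gamma$ is proportional to $\det(B')^{(k-r-1)/2}\exp(-k\operatorname{tr}(B^{-1}B')/2)$. On this set it is at least a constant multiple of its maximum, which is taken at $(k-r-1)B/k$. The maximum is bounded below because the distributions are tight. So the set has probability at least $k^{-r(r+1)}/K$. It follows that $g(B)\le K/k+O(k^{r(r+1)-p})$, and a large $p$ completes the proof. ∎

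## 4. Multi-stage designs

We now construct procedures with $L$ stages of equal length. Each stage $l$ uses a marginal design $\nu_l$, which may depend on the earlier stages. The number of its atoms $(s_a,w_a)$ is bounded independently of $k$. Start with $\hat\Gamma_0=0$ and $\hat J_0=0$.

*Design.* For $l\ge2$ take the polar decomposition $\hat\Gamma_{l-1}=E\hat V^{1/2}$ and a uniformly random orthonormal basis $(\omega_j)$ of the orthogonal complement of $E$. Make $n_a=\lfloor\nu_l(s_a,w_a)N/(2kL)\rfloor$ runs at each of the points

$$Es_a\pm\sqrt{w_a}\,\omega_j,$$

and call the sums of the responses $Y^\pm_{aj}$. Thus each orbit is replaced by a cross-polytope. In the first stage $\nu_1$ is concentrated at $(s,w)=(0,1)$, the matrix $E$ is absent, $\hat V=0$, and $(\omega_j)$ is a random orthonormal basis of $\mathbb R^k$. The $O(k)$ runs which are left over are made at the centre.

*Estimation.* Let $\hat\alpha=\mu^{-1}(\bar Y)$, where $\bar Y$ is the average response in the first stage. Let $\hat G$ denote $G$ with $\hat\alpha$ in place of $\alpha$. In stage $l$ compute

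$$u_j=\frac1k\sum_a\sqrt{w_a}\;\theta'(\hat\alpha+\hat V^{1/2}s_a)^\top(Y^+_{aj}-Y^-_{aj}),\qquad U_l=\sum_j\omega_ju_j^\top,$$

$$\hat J_l=\hat J_{l-1}+\frac\tau L\hat G(\hat V,\nu_l),\qquad\hat\Gamma_l=\hat\Gamma_{l-1}+U_l(\hat B^{-1}+\hat J_l)^{-1},\tag{4.1}$$

where $\hat B=\hat J_1^{-1}(U_1^\top U_1-\hat J_1)\hat J_1^{-1}$. The final estimate is $\hat\Gamma_L$. This is a scoring step with empirical Bayes shrinkage in the manner of Efron and Morris (1972). It uses neither $\alpha$ nor $B$. If a required inverse does not exist or $\hat V$ is singular for some $l\ge2$, the procedure continues arbitrarily. The proof below shows that this has vanishing probability.

We compare the procedure with the recursion

$$(J_l,C_l)=(J_{l-1},C_{l-1})+\frac\tau L\Big(G\big(V(J_{l-1}),\nu_l\big),\,c\big(V(J_{l-1}),\nu_l\big)\Big),\qquad(J_0,C_0)=(0,0).\tag{4.2}$$

**Lemma 4.** *For fixed $L$ and along every sequence $\Gamma\in\mathcal O_k$, the differences $Q_N-R(J_L)$, $D_N-\det J_L$ and $\bar c_N-C_L$ tend to zero in probability.*

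*Proof.* We write $\approx$ if a difference tends to zero in probability, and show by induction that

$$\hat J_l\approx J_l,\qquad\hat\Gamma_l^\top\hat\Gamma_l\approx V(J_l),\qquad\hat\Gamma_l^\top\Gamma\approx V(J_l).\tag{4.3}$$

Consider stage $l$ and put $V=V(J_{l-1})$, $R=R(J_{l-1})$, $\Delta=J_l-J_{l-1}$ and $\gamma_j=\Gamma^\top\omega_j$. Since the basis is random, $\mathbb E\sum_j\|\gamma_j\|^4=O(1/k)$. Hence $\max_j\|\gamma_j\|\approx0$, and in particular $\hat\alpha\approx\alpha$.

For $l\ge2$ we have $V\succeq V(J_1)\succ0$, so the induction hypothesis gives $E^\top\Gamma=\hat V^{-1/2}\hat\Gamma_{l-1}^\top\Gamma\approx V^{1/2}$. Consequently, in every stage $\sum_j\gamma_j\gamma_j^\top\approx R$, and the predictors at all points belonging to atom $a$ are uniformly $\approx\alpha+V^{1/2}s_a$. This proves the assertion on the cost. Also $\hat J_l\approx J_l$ by continuity.

Now condition on the past and on the basis. In the first stage we may replace the common factor $\theta'(\hat\alpha)$ by $\theta'(\alpha)$. Then the $u_j$ are independent. We have $2n_a/k\approx\nu_l(s_a,w_a)\tau/L$. A first-order expansion of $\mu$ and the two formulas for $\Lambda$ give, uniformly in $j$,

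$$\mathbb Eu_j=(\Delta+o_P(1))\gamma_j,\qquad k\operatorname{Cov}u_j\approx\Delta,\qquad\mathbb E\|u_j-\mathbb Eu_j\|^4=O(k^{-2}).$$

The last bound holds because $ku_j$ is a sum of $O(k)$ independent terms with bounded fourth moments. By Chebyshev's inequality,

$$U_l^\top\Gamma=\sum_ju_j\gamma_j^\top\approx\Delta R,\qquad U_l^\top U_l=\sum_ju_ju_j^\top\approx\Delta R\Delta+\Delta.$$

For $l=1$ this shows $\hat B\approx B$. The matrix $R_+=R(J_l)=(R^{-1}+\Delta)^{-1}$ satisfies

$$R_+\Delta R=R_+(\Delta R\Delta+\Delta)R_+=R-R_+.$$

Since $U_l^\top\hat\Gamma_{l-1}=0$, the update (4.1) yields (4.3). It follows that $Q_N\approx B-V(J_L)=R(J_L)$.

Finally, let $\Pi$ be the projection onto the orthogonal complement of the matrices $E$ of all stages. Its rank is at least $k-rL$, and $\|\Pi x\|^2\le w_a$ at the points of atom $a$. So Lemma 2 gives $D_N\le\det J_L+o_P(1)$.

The sum of $f(x)f(x)^\top$ over one cross-polytope is at least $2w_a\operatorname{diag}(0,\Pi)$, and at least $2I_{k+1}$ in the first stage. Therefore

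$$\frac1k\sum_iM(x_i)\succeq(J_1+o_P(1))\otimes I_{k+1}+(J_L-J_1+o_P(1))\otimes\operatorname{diag}(0,\Pi).$$

As $J_1\succ0$, this gives $D_N\ge\det J_L-o_P(1)$. ∎

**Theorem 2.** *Assume (E1) and (E2), and let $(J,C)\in\mathcal A(\tau)$ and $\delta>0$. There are $L$ and marginal designs $\nu_1,\dots,\nu_L$, not depending on $k$, such that for $N/k^2\to\tau$ and along every sequence $\Gamma\in\mathcal O_k$*

$$\|Q_N-R(J)\|+|D_N-\det J|+|\bar c_N-C|\le\delta$$

*with probability tending to one.*

*Proof.* Take a trajectory which reaches $(J,C)$ at time $\tau$, and put $\sigma=\tau/L$. Fix an integer $m$ with

$$G(B,\nu)\preceq(m-1)\Lambda(\alpha)\quad\text{for all }\nu.\tag{4.4}$$

Use $(s,w)=(0,1)$ in the first $m$ stages. We claim that the later designs can be chosen so that, for $l\ge m$,

$$(J_l,C_l)=m\sigma\,\big(\Lambda(\alpha),c(\alpha)\big)+(J,C)\big((l-m)\sigma\big).$$

If this holds for $l$, then $J_l\succeq J((l-m+1)\sigma)$ by (4.4). By (3.3) the next difference quotient of the trajectory lies in $F(V(J_l))$, and this provides $\nu_{l+1}$. Hence $(J_L,C_L)$ is within $O(1/L)$ of the given pair, and Lemma 4 applies. ∎

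**Corollary 1.** *Assume (E1) and (E2), and let $A\succeq0$ be an $r\times r$ matrix. As $k\to\infty$ and $N/k^2\to\tau$,*

$$\inf_{\text{procedures}}\ \sup_{\Gamma\in\mathcal O_k}\mathbb E\big[\operatorname{tr}(AQ_N)+\bar c_N\big]\ \longrightarrow\ \min_{(J,C)\in\mathcal A(\tau)}\big\{\operatorname{tr}(AR(J))+C\big\}.$$

*Proof.* The loss is bounded below, so Theorem 1 gives the lower bound. For the upper bound use Theorem 2 and replace $\hat\Gamma$ by $0$ if $\|\hat\Gamma\|^2>\operatorname{tr}B+1$. By (4.3) this has vanishing probability, and it makes the loss bounded. ∎

If $A=0$ and $c$ is the shortfall from the best mean reward, the corollary gives the limit of the minimax regret, divided by $k^2$, for the corresponding bandit problem.

The best marginal designs depend on $\alpha$ and $B$, but these need not be known in advance. After the first stage one can optimize (4.2) with $(\hat\alpha,\hat B)$ in their place. The recursion is continuous in $(\alpha,B)$, uniformly in the marginal designs. So by Lemma 4 the loss still converges in probability to the best value of (4.2).

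## 5. Locally $D$-optimal designs in Poisson and logit models

The *plug-in procedure* is the procedure of Section 4 in which $\nu_l$, $l\ge2$, is the locally $D$-optimal marginal design of Lemma 1 at $(\hat\alpha,\hat\Gamma_{l-1})$. It does not look ahead and needs no knowledge of the parameters. We first bound its loss in general and then show that Poisson models exhaust the bound.

**Theorem 3.**

*a) Assume (E1) and (E2), and let $\tau,\delta>0$. For every sufficiently large fixed $L$, the plug-in procedure with $N/k^2\to r\tau$ satisfies*

$$Q_N\preceq R(J)+\delta I\quad\text{and}\quad D_N\ge\det J-\delta\qquad\text{for all }(J,C)\in\mathcal A(\tau)$$

*with probability tending to one, along every sequence $\Gamma\in\mathcal O_k$.*

*b) Let $r\ge2$, $\tau>7$, $0<\tau'<7r$ and $\kappa>1$. Consider $r$ independent Poisson counts with log link, $B=b^2I$ and $\alpha=(-4\log b,0,\dots,0)^\top$, where $b$ is sufficiently large and fixed. There is a multi-stage procedure with $N/k^2\to\tau$ which has the following property. For every fixed $L$, with probability tending to one, it beats the plug-in procedure with $N/k^2\to\tau'$ by at least the factor $\kappa$, both in $\operatorname{tr}Q_N$ and in $D_N$.*

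By a) and Theorem 1, $r$ times as many runs suffice to match the precision of any competitor. In b) the ratio $\tau'/\tau$ can be arbitrarily close to $r$.

*Proof.* The matrix $G(V,\nu)$ is continuous in $(\alpha,V)$, uniformly in $\nu$. So (2.1) and (4.3) give

$$r\,G\big(V(J_{l-1}),\nu_l\big)\succeq G\big(V(J_{l-1}),\nu\big)-e_kI\qquad\text{for all }\nu\text{ and }l\le L,\tag{5.1}$$

where $e_k\ge0$ tends to zero in probability. For $l=1$ this is trivial.

a) Let $\sigma=\tau/L$, so that the step length in (4.2) is $r\sigma$. Take $m$ from (4.4). With probability tending to one, $Le_kI\preceq\Lambda(\alpha)$. On this event we claim that for every trajectory and $m\le l\le L$

$$J_l\succeq m\sigma\Lambda(\alpha)+J\big((l-m)\sigma\big)-l\sigma e_kI.$$

For $l=m$ this follows from (5.1) with $(s,w)=(0,1)$. If it holds for $l$, then $J_l\succeq J((l-m+1)\sigma)$ by (4.4). By (3.3) the next difference quotient of $J(\cdot)$ has the form $G(V(J_l),\nu)$, and (5.1) gives the claim for $l+1$.

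Thus $J_L\succeq J(\tau)-O(1/L)I$, uniformly over all trajectories. Lemma 4 completes the proof of a).

b) Here $\Lambda(\eta)=\operatorname{diag}(e^{\eta_1},\dots,e^{\eta_r})$, so all matrices $J$ and $V(J)$ are diagonal. For $v\ge0$ put

$$h(v)=\max_{|s|\le1}(1-s^2)e^{vs}=\frac{2e^{u-1}}{u+1},\quad u=\sqrt{1+v^2},\qquad\text{and}\qquad\Phi(y)=\int_0^y\frac{\mathrm dt}{h(\sqrt t)}.$$

The function $h$ is increasing with $h(0)=1$, and

$$\Phi(\infty)=\int_1^\infty u(u+1)e^{1-u}\,\mathrm du=7.$$

If $V=\operatorname{diag}(v_1^2,\dots,v_r^2)$, then the largest available rate for $J_{jj}$ is $e^{\alpha_j}h(v_j)$.

*A good trajectory.* First maximize the rate for $J_{11}$. Then $y=V_{11}$ satisfies $y'=(1-y/b^2)^2h(\sqrt y)$. By dominated convergence, the time needed to reach $y=b^2/4$ tends to $7$ as $b\to\infty$.

Put $\zeta=(\tau-7)/(r+2)$ and next use $(s,w)=(0,1)$ for time $\zeta$. Afterwards $v_j^2\ge b^2-1/\zeta$ for $j\ge2$, so $h(v_j)\ge h(b-1)\ge h(b)/e$ for large $b$. Finally spend time $\zeta$ on the best point for each component. For large $b$ all this fits into $[0,\tau]$, and

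$$J_{11}(\tau)\ge\zeta b^{-4}h(b/2),\qquad J_{jj}(\tau)\ge\zeta h(b)/e\quad(j\ge2).\tag{5.2}$$

*The plug-in procedure.* The following statements hold with probability tending to one. Let $y_l=V(J_l)_{11}$. In stage $l$ write $V(J_{l-1})=\operatorname{diag}(v_j^2)$ and put

$$\phi_j(s,w)=\frac{we^{v_js_j}}{h(v_j)}\le1,\qquad g_j=\int\phi_j\,\mathrm d\nu_l .$$

By (5.1) we have $g_j\ge1/r-o_P(1)$ for every $j$. The derivative of $V_{11}$ with respect to $J_{11}$ is at most $b^4=e^{-\alpha_1}$, and $h$ is increasing. Hence

$$y_l-y_{l-1}\le\frac{\tau'}Lg_1\,h(\sqrt{y_{l-1}}),\qquad\Phi(y_l)-\Phi(y_{l-1})\le\frac{\tau'}Lg_1.\tag{5.3}$$

Choose $\delta>0$ and $y^*<\infty$ with $2\delta+\tau'(1/r+\delta)<\Phi(y^*)$. Then choose $\varepsilon\in(0,1/4)$ with $2\varepsilon e^{\sqrt{y^*}}\le\delta/4$. Consider a stage which starts at a time $(l-1)\tau'/L\ge\delta$ and has $y_{l-1}\le y^*$.

For $j\ge2$ the lower bound on $g_j$ in the earlier stages gives $(J_{l-1})_{jj}\ge\delta/(2r)$, and so $v_j^2\ge b^2-2r/\delta$. If $b$ is large, independently of $L$, it follows that $\phi_j\le\delta/(4r)$ wherever $s_j\le1-\varepsilon$. At most one $j\ge2$ can have $s_j>1-\varepsilon$, and then $w\le2\varepsilon$ and $\phi_1\le\delta/4$. In either case $\sum_j\phi_j\le1+\delta/2$. Therefore

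$$g_1\le1+\frac\delta2-\frac{r-1}r+o_P(1)\le\frac1r+\delta.$$

If $L\ge\tau'/\delta$, the stages which start before time $\delta$ last at most $2\delta$ in total. Induction with the second inequality in (5.3) then gives $y_L\le y^*$. For the finitely many smaller $L$, the first inequality in (5.3) bounds $y_L$ independently of $b$.

So $y_L\le\bar y$ for a constant $\bar y$ which depends only on $r$ and $\tau'$. For large $b$ this implies

$$\operatorname{tr}R(J_L)\ge b^2-\bar y,\qquad\det J_L\le2\bar y\,b^{-4}\big(\tau'h(b)\big)^{r-1}.$$

By (5.2), as $b\to\infty$ we have $\operatorname{tr}R(J(\tau))\to0$ and $\det J(\tau)/\det J_L\to\infty$, uniformly in $L$. Theorem 2 and Lemma 4 now give b). ∎

In b) the first count is rare. Once a little is known about its slope vector, the experimenter can move to points where this count is more frequent, and learning accelerates. The locally $D$-optimal design ignores this future gain and devotes only the fraction $1/r$ of its runs to the first count.

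For $r=1$, as in the logit and probit models, part a) says that nothing is lost. Put $B=b^2$ and $h_\lambda(v)=\max_{|s|\le1}(1-s^2)\lambda(\alpha+vs)$. Then $y=V(J)$ satisfies $y'\le(b^2-y)^2h_\lambda(\sqrt y)$, and equality is possible. So a squared error $\varrho\in(0,b^2)$ requires asymptotically

$$N=k^2\int_0^{b^2-\varrho}\frac{\mathrm dy}{(b^2-y)^2\,h_\lambda(\sqrt y)}$$

runs. The best procedure moves through the designs of Radloff and Schwabe for all slopes between $0$ and $\sqrt{b^2-\varrho}$.

As an example take the logit model with $\alpha=-4$, $b=4$ and $\varrho=8$. Numerical integration gives $N\approx1.7k^2$. A single cross-polytope needs about $3.5k^2$ runs, while a calculation with the locally optimal rate $h_\lambda(b)$ would promise about $0.7k^2$.

## 6. Summary and Discussion

Invariance reduces the local design problem on the ball to a marginal design problem. For $k\to\infty$ and $N$ proportional to $k^2$, the adaptive design problem reduces to the control problem (3.2), whose controls are marginal designs of the same kind. The set $\mathcal A(\tau)$ describes the best possible combinations of precision and cost. Locally $D$-optimal designs at the shrinkage estimate lose nothing for one predictor and can lose the factor $r$, but no more, for $r$ predictors. By an affine change of coordinates the results hold on ellipsoids, with $\alpha$, $B$, $Q_N$ and $D_N$ taken in the transformed coordinates.

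The results are asymptotic, and we have not quantified how large $k$ must be. They do not cover slopes which grow with $k$, in particular not the regime where $B$ and $N$ are both of order $k$. Theorem 3 concerns the estimate (4.1), and we make no claim for plug-in rules based on maximum likelihood.

The construction in Section 4 also needs a regular intensity matrix. It remains open whether (3.2) is attainable when a scalar response depends on several predictors through its mean alone, so that $\Lambda$ has rank one.
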